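# Sharp Rates for Distributed Tracking of Correlated Equilibria in Regime Switching Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study finite repeated games whose payoffs are driven by an unobserved, stationary, irreducible finite Markov chain with switching rate $\rho$. The tracking error is the distance from the empirical frequency of play, discounted at rate $\mu\ge\rho$, to the current polytope of correlated $\epsilon$-equilibria. Namvar Gharehshiran, Krishnamurthy, and Yin stated that regret matching makes this error vanish as $\rho=\mu\to0$. We show that no algorithm does so unless the polytopes of all regimes share a point, and we determine what can be achieved. The answer depends on the least number $m$ of jumps within which the chain can reach a family of regimes with no common equilibrium. For small $\mu$, every strategy, even a centralized one that sees the regime, has expected error at least of order $(\rho/\mu)^m$. For interdependent games with noiseless observations and distinguishable regimes, we give a distributed algorithm that knows neither the game nor $\rho$ and has expected error $O((\rho/\mu)^m+\mu\log^8(1/\mu)+1/(\mu n))$ at time $n$, for every $\epsilon\ge0$. When $\rho=\mu$, a second algorithm attains the centralized optimum in the same games, constant included, as $\mu\to0$ and $\mu n\to\infty$. Interdependence cannot be dropped. Implied constants depend on the game and on $\epsilon$.**

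***Index Terms*—Correlated equilibrium, distributed learning, equilibrium selection, lower bounds, Markov chain, regime switching, tracking.**

## I. Introduction

SUPPOSE that several agents play a finite game repeatedly, while a hidden Markov chain occasionally changes their payoffs. In a fixed game, regret matching [2] drives the empirical frequency of play to the polytope of correlated equilibria (CE) [3]. In a changing game, one discounts old play at a rate $\mu$ and asks how closely the discounted frequency can follow the moving polytope.

Namvar Gharehshiran, Krishnamurthy, and Yin [1] posed this problem for a chain with transition matrix $I+\rho Q$. Their main theorem [1, Th. 3.1] states that, for each $\epsilon>0$, a regret-based algorithm makes the distance to the current $\epsilon$-CE polytope vanish as $\rho=\mu\to0$. That statement is false in general. The discounted frequency moves by at most $\mu$ per round, so it needs on the order of $1/\mu$ rounds to reach a new polytope. When $\rho=\mu$, this is a positive fraction of the time between jumps.

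The agents can, however, prepare for a jump by selecting an equilibrium that will survive it. We determine how much such preparation can achieve.

*Main Results:* Define the *depth* $m$ of the game as the least integer such that the regimes within $m$ jumps of some regime have no common $\epsilon$-CE. Put $m=\infty$ if all regimes share one. We prove three results for small $\mu$, $\rho\le\mu$, and any $\epsilon\ge0$.

First, every strategy has expected error at least $c(\rho/\mu)^m$ after $1/\mu$ rounds. This includes a central controller that knows the game and observes the regime.

Second, a distributed algorithm matches this order at every time $n$, up to the additive terms $\mu\log^8(1/\mu)$ and $1/(\mu n)$. An additive term of order $\mu$ is unavoidable in general. Each agent needs only its own action set, its own observations, a common clock, $\mu$, and $\epsilon$. Thus the conclusion of [1, Th. 3.1] is attainable exactly when $m=\infty$, and in that case we obtain it with a rate and also for exact equilibria.

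Third, in the case $\rho=\mu$ considered in [1], a second algorithm attains the optimal error of the central controller as $\mu\to0$ and $\mu n\to\infty$.

The positive results use noiseless observations, as in [1]. They also require distinguishable regimes and interdependent agents. Interdependence holds if the neighborhood graph is connected, and it holds for every graph if payoffs are generic. We show that it cannot be omitted. Our algorithms are not regret matching: the agents signal through their actions, and all of them must follow the protocol.

*Literature:* The closest work is [1]; see also [4, Sec. 5.5]. Later work on time-varying games bounds regrets or equilibrium gaps. Anagnostides *et al.* [5] do so under full feedback, in terms of the variation of the games and their equilibria. Under bandit feedback, Jiang *et al.* [6] obtain cumulative gap $\widetilde O(L^{1/4}T^{3/4})$ with $L$ switches in $T$ rounds. Crippa *et al.* [7] study the play generated by no-regret strategies with dynamic benchmarks, and Zhou *et al.* [8] treat a single agent facing hidden regimes. Some of these papers allow noise or arbitrary changes, which we do not. On the other hand, no regret or gap bound can imply our rate for $m\ge2$. Section V exhibits play that is an exact equilibrium in every round and has error of order at least $\rho/\mu$, in games of any finite depth. To our knowledge, the exponent $m$ has not been identified before.

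Several tools are borrowed. Interdependence, and the spreading of an alarm through payoff changes, come from Young [9] and Marden *et al.* [10]; see [11] for an application to coarse CE. The use of play as communication is discussed in [12]. We also use binary countdown arbitration [13], greedy rounding of the type studied in [14], a conditional follow-the-leader rule in the spirit of [15], and staggered planning horizons as in [16].

*Organization:* Section II describes the game. Section III gives the algorithms and the two theorems. Section IV proves the first theorem, Section V contains examples, and Section VI concludes. The Appendix proves the second theorem.

## II. Markov Switched Game With Local Observations

The game has the following components.

1) *Agents and Actions*: Agent $k\in\{1,\dots,K\}$ has a finite action set $\mathcal A^k$ with at least two elements. We write $\mathcal A=\prod_k\mathcal A^k$, and $a_n\in\mathcal A$ is the joint action in round $n\ge1$.

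2) *Markov Chain*: The regime $\theta_n\in\{1,\dots,\Theta\}$ has transition matrix $P=I+\rho Q$, where $Q$ is an irreducible generator with $|q_{ij}|\le1$. The chain starts from its stationary law $\pi$. Let $\delta(\theta,\theta')$ be the least number of jumps of positive rate leading from $\theta$ to $\theta'$, with $\delta(\theta,\theta)=0$.

3) *Payoffs*: Agent $k$ receives $U^k(a_n;\theta_n)\in[0,1]$.

4) *Observations*: After round $n$, agent $k$ sees a signal $y^k(a_n;\theta_n)$ that includes its own payoff. In the model of [1], the signal also contains the neighbors' actions and the current local payoff function. We allow, but do not require, such information.

5) *Strategies*: A strategy is *admissible* if $a_n$ is a function of $\theta_1,\dots,\theta_n$ and of randomness independent of the chain. This class contains every distributed algorithm, as well as central controllers that see the current regime.

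The upper bounds use two conditions. The lower bound uses neither.

C1) *Distinguishable regimes*: The maps $a\mapsto(y^k(a;\theta))_{k\le K}$ are different for different $\theta$.

C2) *Interdependence*: For each $\theta$, the directed graph with an edge $l\to k$ whenever $y^k(\cdot;\theta)$ depends on $a^l$ is strongly connected.

*Remark 2.1:* C1) holds whenever different regimes have different payoffs. In the model of [1], C2) holds if the neighborhood graph is connected in each regime. It also holds, for any graph, if in each regime every agent's payoff depends on each of its non-neighbors, which is the generic case.

Throughout, $c$, $C$, and $\mu_0$ are positive constants that depend only on $Q$, the payoffs, the signals, and $\epsilon$. The values of $c$ and $C$ may change between occurrences. We assume $0<\rho\le\mu\le\mu_0$, with $\mu_0$ sufficiently small.

## III. Optimal Tracking of Correlated $\epsilon$-Equilibria: Algorithms and Main Results

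### A. Anticipative Tracking Algorithms

Fix $\epsilon\ge0$. For a distribution $v$ on $\mathcal A$ and a payoff array $U$, define the largest violation

$$
g(v;U)=\max_{k;\ i,j\in\mathcal A^k}\Big[\sum_{a^{-k}}v(i,a^{-k})\big(U^k(j,a^{-k})-U^k(i,a^{-k})\big)-\epsilon\Big]^+ . \tag{1}
$$

It lies in $[0,1]$. We write $g(v;\theta)$ when $U$ is the array of regime $\theta$. Put

$$
r=\lceil\log^2(1/\mu)\rceil,\qquad \eta=2^{1-r},\qquad \ell=r+2r^3(r+1).
$$

Rounding payoffs to multiples of $2^{-r}$ changes $g$ by at most $\eta$. Also $\eta\le\mu$ and $\ell\le C\log^8(1/\mu)$.

The agents communicate by two routines.

A *flood* lasts $r$ pairs of rounds. Some agents are initially active. In each pair, an inactive agent draws a uniform action and plays it twice, while an active agent plays two independent uniform actions. An inactive agent becomes active if its two signals differ. At the end, active agents *hear* 1 and the others hear 0.

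In a *contest*, some agents are contenders, each holding a string of $r^2$ bits. All agents run one flood for each position of the string. The initially active agents are the remaining contenders whose current bit is 1. A contender whose bit is 0 drops out if it hears 1. A contender that never drops out wins.

**Algorithm 1**: *Anticipative Equilibrium Selection*

***Step 0***) **Initialization**: Draw a name of $r$ uniform bits. Every string sent in a contest consists of a 1, the name, and a message, padded with zeros. Divide time into blocks of $h=\lceil1/\mu\rceil$ rounds.

In each block $b=1,2,\dots$, do the following.

***Step 1***) **Sampling**: Play independent uniform actions for $r$ rounds. Give each new signal seen in this step the next unused number. These numbers are kept across blocks.

***Step 2***) **Exchange**: Run $r$ contests, contending until the first win. The message lists the size of the agent's action set, its $r$ actions and signal numbers, and the rounded payoff of each distinct signal. From the messages heard, compile a *table* $\lambda_b$ that gives every agent's signal number and rounded payoff at every joint action.

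***Step 3***) **Target Selection**: Solve the linear program

$$
v_b\in\arg\min\Big\{\sum_{i<b:\ \lambda_i=\lambda_b}g(v;\lambda_{i+1})\ :\ g(v;\lambda_b)\le\eta\Big\} \tag{2}
$$

over distributions $v$ on $\mathcal A$.

***Step 4***) **Agreement**: Round $v_b$ to a distribution whose entries are multiples of $2^{-r}$, and send it in one more contest. Let $\hat v$ be the distribution heard.

***Step 5***) **Play**: In the $j$th remaining round of the block, play one's own component of the joint action that maximizes $j\hat v(a)-N_{j-1}(a)$. Here $N_{j-1}(a)$ counts the earlier selections of $a$ in this step of the block.

Steps 1–4 take $\ell$ rounds. Agents are ordered by name, and all ties are broken by a fixed deterministic rule. An incomplete or malformed table is read as the *void* table, whose payoffs are zero. So is an earlier table whose names or action sets differ from those of the current one. An agent that cannot carry out an instruction plays arbitrarily until the next block.

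The second algorithm changes only the block length and Step 3. Given $h$, let $\alpha=(1-\mu)^h$. A *rule* for $F$ blocks assigns a distribution $\sigma_i$ to each sequence of tables $(\lambda_1,\dots,\lambda_i)$, $i\le F$. Its *cost* along a sequence of $F$ tables is

$$
\frac1F\sum_{i=1}^F d\big(x_i,\{v:g(v;\lambda_i)\le\eta\}\big),\qquad x_{i+1}=\alpha x_i+(1-\alpha)\sigma_i, \tag{3}
$$

where $x_1$ is uniform. Here and below, $d$ is distance in the norm $\|x\|=\frac12\sum_a|x(a)|$.

**Algorithm 2**: *Tracking With Planning*

Let $\beta$ be the power of two in $[\mu^{-1/3},2\mu^{-1/3})$, and use blocks of $h=\lceil1/(\mu\beta)\rceil$ rounds. For $j\ge1$, put

$$
B_j=16^j\beta,\qquad F_j=\min\{2^j,\beta\}\,\beta .
$$

Privately draw independent offsets $\tau_j$, uniform on $\{B_j+1,\dots,2B_j\}$. *Stage* $j$ consists of the blocks $\tau_j\le b<\tau_{j+1}$. Cut it into *frames* of $F_j$ blocks, the last possibly incomplete. Before stage 1, the target is uniform. In stage $j$, replace Step 3 by the following.

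***Step 3′***) Fit a Markov chain to $\lambda_1,\dots,\lambda_{B_j}$, using the empirical frequencies as initial law and the empirical transition probabilities. A table with no observed successor is made absorbing. Find a rule for $F_j$ blocks with least expected cost under this chain. Obtain $v_b$ by applying it to the tables of the current frame. If one of those tables is absent from the fitted chain, take $v_b$ uniform.

### B. Collective Behavior and Depth of the Game

As in [1], the collective behavior is the discounted empirical frequency

$$
\bar z_n=(1-\mu)\bar z_{n-1}+\mu e_{a_n}, \tag{4}
$$

where $e_a$ is the point mass at $a$. We take $\bar z_0$ uniform. Another initial distribution changes $\bar z_n$ by at most $(1-\mu)^n$.

*Definition 3.1:* The polytope of correlated $\epsilon$-equilibria of regime $\theta$ is $\mathcal C_\epsilon(\theta)=\{v:g(v;\theta)=0\}$. The *tracking error* is $d_n=d(\bar z_n,\mathcal C_\epsilon(\theta_n))\in[0,1]$.

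*Definition 3.2:* The *depth* of the game is

$$
m=\min\Big\{j:\ \bigcap_{\theta':\ \delta(\theta,\theta')\le j}\mathcal C_\epsilon(\theta')=\emptyset\ \text{ for some }\theta\Big\}. \tag{5}
$$

Every finite game has a CE, so $m\ge1$. If all the polytopes share a point, then $m=\infty$, and we read $(\rho/\mu)^m$ as $0$. Otherwise $m\le\Theta-1$.

### C. Discussion of the Algorithms

*1) Intuition on Target Selection:* The constraint in (2) makes the target an $\epsilon$-CE of the current game, up to rounding. Among these, the objective prefers the one that has fared best in the games that followed the current one in the past. A regime at jump distance $j$ follows with frequency of order $(\rho/\mu)^j$. Nearby regimes therefore receive priority, although the agents never estimate $\rho$, $Q$, or $m$.

*2) Planning:* When $\rho=\mu$, these frequencies are all of the same order. To obtain the best constant, Algorithm 2 also takes the current position of the discounted frequency into account. Its targets need not be equilibria, and its planning problem is much larger than (2).

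### D. Main Results: From Depth to Tracking Error

*Theorem 3.1:* Consider the game of Section II, with $\epsilon\ge0$ and $0<\rho\le\mu\le\mu_0$.

1) If $m<\infty$, then for every admissible strategy and every $n>1/\mu$,

$$
\mathbb P(d_n\ge c)\ge c\,(\rho/\mu)^m,\qquad\text{and hence}\qquad \mathbb E d_n\ge c^2(\rho/\mu)^m. \tag{6}
$$

2) If C1) and C2) hold and all agents follow Algorithm 1, then for every $n\ge1$,

$$
\mathbb E d_n\le C\Big[\Big(\frac\rho\mu\Big)^m+\mu\log^8\frac1\mu+\frac1{\mu n}\Big]. \tag{7}
$$

*Proof:* See Section IV. ■

Write $d^\mu(t)=d_{\lfloor t/\mu\rfloor}$. The tracking property asserted in [1, Th. 3.1] is that, for $\rho=\mu\to0$,

$$
d^\mu(\cdot+q(\mu))\Rightarrow0\quad\text{whenever }q(\mu)\to\infty, \tag{8}
$$

where $\Rightarrow$ denotes weak convergence. The choice of norm does not affect (8).

*Corollary 3.1:* If $m<\infty$, no family of admissible strategies satisfies (8). If $m=\infty$ and C1) and C2) hold, Algorithm 1 satisfies (8), also when $\epsilon=0$.

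*Remark 3.1:* The argument in [1, Sec. IV-D] identifies the agents' regrets with the equilibrium constraints evaluated at $\bar z_n$. This identity, equation (37) there, is derived for a frozen regime. Under switching, the regrets evaluate past play with past payoffs, whereas $\mathcal C_\epsilon(\theta_n)$ uses current payoffs.

The next theorem identifies the quantity that should replace zero when $\rho=\mu$. Let

$$
J_\mu=\inf\ \liminf_{N\to\infty}\frac1N\sum_{n\le N}\mathbb E d_n, \tag{9}
$$

where the infimum is over all admissible strategies.

*Theorem 3.2:* Let $\epsilon\ge0$ and $\rho=\mu\le\mu_0$, and assume C1) and C2). If all agents follow Algorithm 2, then for every $n\ge1$,

$$
\mathbb E d_n\le J_\mu+C\Big[\mu^{1/3}\log^8\frac1\mu+(\mu n)^{-1/4}\Big]. \tag{10}
$$

*Proof:* See the Appendix. ■

*Remark 3.2:* The middle term of (7) is necessary in general, up to the logarithm. Suppose an affine function $f$ vanishes on some $\mathcal C_\epsilon(\theta)$ but at no $e_a$. This happens for matching pennies with $\epsilon=0$. By (4),

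$$
f(\bar z_{n+1})-(1-\mu)f(\bar z_n)=\mu f(e_{a_{n+1}}).
$$

Since $|f(z)|\le Cd(z,\mathcal C_\epsilon(\theta))$, we have $d_n+d_{n+1}\ge c\mu$ whenever $\theta_n=\theta_{n+1}=\theta$. In such games, under C1) and C2), both the optimal long-run average error and that of Algorithm 1 are of order $(\rho/\mu)^m+\mu$, up to the logarithm in the second term.

## IV. Proof of Theorem 3.1: The Tracking Exponent

Section IV-A estimates the transition probabilities of the chain, and Section IV-B derives the lower bound. Section IV-C shows that play realizes the selected targets. Section IV-D shows that these targets are close to the polytopes of later regimes.

We use Hoffman's bound [17]: the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus, for all distributions $v$,

$$
d(v,\mathcal C_\epsilon(\theta))\le Cg(v;\theta). \tag{11}
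$$

### A. Transition Estimates

*Lemma 4.1:* Write $\delta=\delta(\theta,\theta')$. Then:

1) $P^t(\theta,\theta')\le(\rho t)^\delta$ for $t\ge1$;
2) $P^t(\theta,\theta')\ge c(\rho t)^\delta$ for $\Theta\le t\le2/\rho$;
3) $\|P^t(\theta,\cdot)-\pi\|\le Ce^{-c\rho t}$ for $t\ge0$.

*Proof:* Write $P=(1-\rho)I+\rho R$, where $R=I+Q$ is stochastic. Reaching $\theta'$ requires at least $\delta$ of the $t$ steps to use $R$. This has probability at most $\binom t\delta\rho^\delta$, which gives 1). Keeping only the term with exactly $\delta$ such steps,

$$
P^t(\theta,\theta')\ge\binom t\delta\rho^\delta(1-\rho)^tR^\delta(\theta,\theta').
$$

In the range of 2), we have $\binom t\delta\ge(t/\Theta)^\delta$ and $(1-\rho)^t\ge1/16$. Also $R^\delta(\theta,\theta')>0$, so 2) follows. In particular, all entries of $P^{\lceil1/\rho\rceil}$ are at least $c$. This matrix therefore contracts total variation by a fixed factor, which gives 3). ■

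### B. The Lower Bound

Let $\theta$ attain the minimum in (5). By compactness,

$$
\gamma=\min_z\ \max_{\theta':\ \delta(\theta,\theta')\le m}d(z,\mathcal C_\epsilon(\theta'))\in(0,1].
$$

Put $t=\lfloor\gamma/(2\mu)\rfloor$. For small $\mu_0$, we have $t\ge\max\{\Theta,\gamma/(4\mu)\}$ and $\rho t\le1$. Let $n>1/\mu$. Whatever the actions, (4) gives $\|\bar z_n-\bar z_{n-t}\|\le\gamma/2$.

Condition on the history through round $n-t$, and suppose $\theta_{n-t}=\theta$, an event of probability $\pi_\theta$. This history determines a regime $\theta'$ with

$$
\delta(\theta,\theta')\le m,\qquad d(\bar z_{n-t},\mathcal C_\epsilon(\theta'))\ge\gamma .
$$

By Lemma 4.1, the conditional probability that $\theta_n=\theta'$ is at least $c(\rho t)^m$. In that event $d_n\ge\gamma/2$. This proves (6). ■

### C. From Targets to Collective Behavior

This subsection applies to both algorithms. Take $\mu_0$ small enough that $r\ge K$, $\ell\le h$, and all strings, which need $O(r)$ bits, fit in $r^2$ bits. Let $b(t)$ be the block containing round $t$, and let $\vartheta_b$ be the regime at the start of block $b$. Then $(\vartheta_b)$ is a stationary chain with transition matrix $\Pi=P^h$.

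A flood *succeeds* if all agents hear 1 when some agent is initially active, and all hear 0 otherwise. A block is *good* if:

- the names are distinct;
- the regime is constant during Steps 1–4;
- every joint action occurs in Step 1;
- all floods of the block succeed.

Denote this event by $G_b$. The block's table is *correct* if these conditions hold up to the end of Step 2.

*Lemma 4.2:* We have $\mathbb P(G_b^c)\le C\mu\ell$. A correct table contains the rounded payoffs of $\vartheta_b$, and two correct tables are equal exactly when their regimes are equal. In a good block, all agents hear the target of the agent with the largest name.

*Proof:* Condition on a regime path that is constant during Steps 1–4, and consider one flood. If nobody is active, the two joint actions of each pair coincide, so nobody becomes active.

Suppose instead that the active set is nonempty and proper. By C2), there are an active agent $l$, an inactive agent $k$, and joint actions $a,a'$ that differ only in coordinate $l$ and give $k$ different signals. The next pair of joint actions is $(a,a')$ with conditional probability at least $|\mathcal A|^{-2}$. At most $K-1$ activations are needed. Hence the flood fails with probability at most

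$$
\mathbb P\big(\mathrm{Bin}(r,|\mathcal A|^{-2})<K-1\big)\le Ce^{-cr}.
$$

Step 1 misses a joint action with probability at most $|\mathcal A|e^{-r/|\mathcal A|}$. Names collide with probability at most $K^22^{-r}$. The regime changes during Steps 1–4 with probability at most $\rho\ell$. There are fewer than $\ell$ floods, and $e^{-cr}\le\mu$ for small $\mu$, so the probability bound follows.

If the floods of a contest succeed, induction over the bit positions shows that everyone hears the lexicographically largest contending string. With no contender, everyone hears zeros. Step 2 therefore delivers all $K$ messages, and Step 4 delivers the target sent under the largest name. The assertion on tables follows from C1), because signal numbers never change. ■

Call the agent with the largest name the *leader*. From now on, $\lambda_b$ is the leader's table, replaced by the void table if it does not have the true names and action sets. The target $v_b$ is the result of Step 3 or 3′ for these tables. In a good block, it is the target that the leader actually computes. If names collide, take all tables void and all targets uniform. Define

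$$
Z_n=(1-\mu)^n\bar z_0+\sum_{t\le n}\mu(1-\mu)^{n-t}v_{b(t)}. \tag{12}
$$

*Lemma 4.3:* For every $n$, $\mathbb E\|\bar z_n-Z_n\|\le C\ell(\mu+1/h)$.

*Proof:* In Step 5, the numbers $j\hat v(a)-N_{j-1}(a)$ sum to one, so the selected one is positive. By induction, $N_j(a)-j\hat v(a)<1$ for all $a$ and $j$. These differences sum to zero, so $\|N_j-j\hat v\|\le|\mathcal A|$.

Within a good block, every partial sum of $e_{a_t}-v_b$ thus has norm at most $\ell+|\mathcal A|+h|\mathcal A|2^{-r}\le C\ell$. The weights in (12) increase with $t$. By summation by parts, the block contributes to $\|\bar z_n-Z_n\|$ at most $C\ell$ times its largest weight. These largest weights sum to at most

$$
\mu+\frac{\mu}{1-(1-\mu)^h}\le2\mu+\frac1h .
$$

The remaining blocks contribute at most their total weight, whose expectation is at most $C\mu\ell$. ■

### D. Distance From the Targets to Later Polytopes

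Now consider Algorithm 1, and put $\kappa=\rho/\mu$. Then $\kappa\le\rho h\le2\kappa$.

*Lemma 4.4:* For all $b$, $\theta$, and $\theta'$,

$$
\Pi(\theta,\theta')\,\mathbb E\big[g(v_b;\theta')\,I_{G_b\cap\{\vartheta_b=\theta\}}\big]\le C\Big(\kappa^m+\mu\ell+\frac1b\Big). \tag{13}
$$

*Proof:* The case $b=1$ is trivial. If $\theta'=\theta$, the constraint in (2) gives $g(v_b;\theta)\le2\eta$ on the event in (13). So let $b\ge2$ and $\theta'\ne\theta$.

Call an index $i<b$ *exceptional* if block $i$ or block $i+1$ is not good, or if $\delta(\vartheta_i,\vartheta_{i+1})\ge m$. Let $M$ be the number of such indices. Lemmas 4.1 and 4.2 give

$$
\mathbb EM\le Cb(\kappa^m+\mu\ell). \tag{14}
$$

By (5), some point $u$ lies in $\mathcal C_\epsilon(\theta'')$ for all $\theta''$ with $\delta(\theta,\theta'')<m$. Work on the event $G_b\cap\{\vartheta_b=\theta\}$. There $u$ is feasible in (2). A nonexceptional index with $\lambda_i=\lambda_b$ has $\vartheta_i=\theta$, so it contributes at most $\eta$ to the objective at $u$. The minimum in (2) is therefore at most $M+b\eta$.

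Let $X_i$ be the indicator of $\{\vartheta_i=\theta,\ \vartheta_{i+1}=\theta'\}$, and let $N=\sum_{i<b}X_i$. Each nonexceptional index counted by $N$ contributes at least $g(v_b;\theta')-\eta$ to the objective at $v_b$. At most $M$ of the indices counted by $N$ are exceptional, and $g\le1$. Hence

$$
N\,g(v_b;\theta')\le2M+2b\eta. \tag{15}
$$

It remains to replace $N$ by its mean $\nu=(b-1)\pi_\theta\Pi(\theta,\theta')>0$. For $j\ge1$,

$$
\operatorname{Cov}(X_i,X_{i+j})=\mathbb EX_i\,\big(\Pi^{j-1}(\theta',\theta)-\pi_\theta\big)\,\Pi(\theta,\theta').
$$

Since $\theta'\ne\theta$, we have $\Pi(\theta,\theta')\le\rho h$. This factor offsets the slow mixing of the chain. By Lemma 4.1 and $\rho h\le2$,

$$
\operatorname{Var}N\le\nu\Big(1+C\rho h\sum_{j\ge0}e^{-c\rho hj}\Big)\le C\nu .
$$

Chebyshev's inequality gives $\nu\,\mathbb P(N<\nu/2)\le C$. Using (15) when $N\ge\nu/2$, and $g\le1$ otherwise, we obtain

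$$
\nu\,\mathbb E\big[g(v_b;\theta')I_{G_b\cap\{\vartheta_b=\theta\}}\big]\le4\mathbb EM+4b\eta+C .
$$

Divide by $(b-1)\pi_\theta$ and apply (14). ■

*Proof of (7):* Fix $n$ and a block $b=b(n)-i$, where $i\ge0$. Both $v_b$ and $G_b$ are determined by the end of Step 4 of block $b$. On $G_b$, the regime equals $\vartheta_b$ from the start of the block until that time. Round $n$ is at most $(i+1)h$ rounds later. Conditionally on the history through Step 4, on $G_b\cap\{\vartheta_b=\theta\}$, the probability that $\theta_n=\theta'$ is therefore at most

$$
\big((i+1)\rho h\big)^{\delta(\theta,\theta')}\le C(i+1)^\Theta\,\Pi(\theta,\theta'),
$$

by parts 1) and 2) of Lemma 4.1. The same bound holds if $n$ falls within Steps 1–4, since then $\theta_n=\theta$. Now sum over $\theta,\theta'$ and use (11), (13), and Lemma 4.2:

$$
\mathbb E\,d(v_b,\mathcal C_\epsilon(\theta_n))\le C(i+1)^\Theta\Big(\kappa^m+\mu\ell+\frac1b\Big).
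$$

The total weight of block $b$ in (12) is at most $e^{1-i}$. Moreover,

$$
\frac1b\le\frac{i+1}{b(n)}\le\frac{2(i+1)}{\mu n}.
$$

Since distance to a convex set is convex,

$$
\mathbb E\,d(Z_n,\mathcal C_\epsilon(\theta_n))\le(1-\mu)^n+C\sum_{i\ge0}e^{-i}(i+1)^{\Theta+1}\Big(\kappa^m+\mu\ell+\frac1{\mu n}\Big).
$$

The series converges, and $(1-\mu)^n\le1/(\mu n)$. Lemma 4.3 now gives (7). ■

*Proof of Corollary 3.1:* Property (8) implies $d^\mu(t+q(\mu))\to0$ in probability for each fixed $t$. When $m<\infty$, this contradicts (6).

Let $m=\infty$ and $\rho=\mu$. All entries of $\Pi$ are then at least $c$. So (13) and Lemma 4.2 give $\mathbb Eg(v_b;\theta')\le C(\mu\ell+1/b)$ for every $\theta'$. Put $D_n=\max_\theta d(\bar z_n,\mathcal C_\epsilon(\theta))$. The convexity argument above yields

$$
\mathbb ED_n\le C\Big(\mu\ell+\frac1{\mu n}\Big).
$$

We also have $d_n\le D_n$ and $|D_{n+1}-D_n|\le\mu$. Applying the bound on arbitrarily fine finite grids shows that $\sup_{t\le T}d^\mu(t+q(\mu))\to0$ in probability for every $T$. This implies (8). ■

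## V. Examples

*1) A Counterexample to (8):* Take $\rho=\mu$ and the two-state generator of [1, Sec. V], with $q_{12}=q_{21}=1/2$. Each agent has actions $\{1,2\}$ and earns $I_{\{a^k=\theta\}}$. The neighborhood graph is arbitrary. Every point of $\mathcal C_\epsilon(\theta)$ gives mass at most $\epsilon$ to $\{a^1\ne\theta\}$. All entries of $P^i$ are at least $\frac12(1-(1-\mu)^i)$, so $\mathbb P(a^1_{n-i}\ne\theta_n)$ is at least this large for every admissible strategy. Consequently,

$$
\liminf_n\mathbb Ed_n\ge\frac12\sum_{i\ge0}\mu(1-\mu)^i\big(1-(1-\mu)^i\big)-\epsilon=\frac{1-\mu}{4-2\mu}-\epsilon . \tag{16}
$$

The right side tends to $1/4-\epsilon$.

*2) Every Finite Depth Occurs:* Two users choose among $\Theta\ge2$ channels. A jammer occupies channel $\theta$ and moves cyclically, with $q_{\theta,\theta+1}=1$. A user earns 0 on the jammed channel, $1/2$ alone on a free channel, and 1 when both users share a free channel. Users see only their own payoffs. Conditions C1) and C2) hold.

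Let $\epsilon=0$. In regime $\theta$, channel $\theta$ is strictly dominated, so no CE uses it. Thus no point lies in all $\Theta$ polytopes. The profile $(j,j)$ is a strict equilibrium in every regime except $j$, so any $\Theta-1$ polytopes intersect. Hence $m=\Theta-1$, and this persists under small changes of the payoffs.

Suppose the users knew the regime and always played $(\theta_n+1,\theta_n+1)$. They would have zero regret and zero equilibrium gap in every round. Yet $d_n\ge\bar z_n(\theta_n,\theta_n)$, so

$$
\liminf_n\mathbb Ed_n\ge\sum_{i\ge1}\mu(1-\mu)^i\,i\rho(1-\rho)^{i-1}\ge\frac{1-\mu}4\cdot\frac\rho\mu .
$$

Without seeing the regime, Algorithm 1 achieves long-run error $O((\rho/\mu)^{\Theta-1}+\mu\log^8(1/\mu))$.

*3) Interdependence Cannot Be Dropped:* Use the chain of Example 1, with $\rho=\mu$ and $\epsilon=0$. Two agents have actions $\{1,2\}$ and see only their own payoffs. For $j\in\{1,2\}$, let game $j$ have

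$$
U^1\equiv0,\qquad U^2(a;\theta)=I_{\{a^1=j,\ a^2=\theta\}}.
$$

Both games satisfy C1). Both have $m=\infty$, since any profile with $a^1\ne j$ is always an equilibrium. In game $j$, the error is $d_n=\bar z_n(j,3-\theta_n)$.

Under any algorithm that is not told the game, agent 1 sees the same signals in both, so its actions have the same law. In game $j$,

$$
\mathbb P(a^1_{n-i}=j,\ a^2_{n-i}\ne\theta_n)\ge\tfrac12\big(1-(1-\mu)^i\big)\,\mathbb P(a^1_{n-i}=j).
$$

Summing as in (16), the sum of the expected errors in the two games has lower limit at least $(1-\mu)/(4-2\mu)$. Since $J_\mu=0$ in both games, no such algorithm satisfies (7) or (10) in both for small $\mu$.

## VI. Discussion

The depth $m$ fixes the order of the error caused by switching. Under C1) and C2), agents that see only local information attain the order $(\rho/\mu)^m$ up to the additive terms in (7). When $\rho=\mu$, they asymptotically attain the optimal value itself.

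Some questions remain open. We have not found the optimal constant when $\rho/\mu\to0$, and we do not claim that the logarithmic factors or the remainder in (10) are optimal. Our algorithms sample every joint action, so the constants can grow exponentially with the number of agents, and $\mu_0$ can be very small. The routines also compare signals exactly, so noisy observations would need further analysis.

## Appendix
## Proof of Theorem 3.2

Here $\rho=\mu$ and $1/\beta\le\mu h\le2/\beta$. Define the *true cost* of a rule as the expectation of (3) when its input is a stationary copy of $(\vartheta_i)$ and the polytopes are $\mathcal C_\epsilon(\vartheta_i)$. Let $V_F$ be the least true cost of a rule for $F$ blocks.

*Lemma A.1:* $V_F\le J_\mu+C(\beta/F+1/\beta)$.

*Proof:* Put $H=Fh$. Let $W(\theta)$ be the least expected total error over $H$ rounds among admissible strategies, given $\theta_1=\theta$. Let $\theta_*$ minimize $W$.

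Changing the starting value of $\bar z$ changes the total error by at most $1/\mu$. By conditioning on the past, every admissible strategy has expected total error at least $W(\theta_*)-1/\mu$ in any $H$ consecutive rounds. Therefore $W(\theta_*)\le HJ_\mu+1/\mu$.

Consider the strategy that waits until the chain visits $\theta_*$ and then follows a strategy attaining $W(\theta_*)$. By Lemma 4.1, the mean wait is at most $C/\mu$. So this strategy satisfies

$$
\frac1H\sum_{n\le H}\mathbb Ed_n\le J_\mu+\frac C{\mu H}\le J_\mu+\frac{C\beta}F. \tag{17}
$$

We convert it into a rule. Define distributions $\xi_i$ by $\xi_0=\bar z_0$ and

$$
\bar z_{ih}=\alpha\bar z_{(i-1)h}+(1-\alpha)\xi_i .
$$

Thus $\xi_i$ is a weighted average of the strategy's play in block $i$. Set $\sigma_i=\mathbb E[\xi_{i-1}\mid\vartheta_1,\dots,\vartheta_i]$. Block $i-1$ ends before $\vartheta_i$ is drawn. By the Markov property, conditioning also on later $\vartheta$'s does not change $\sigma_i$. Induction in (3) then gives

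$$
x_i=\mathbb E\big[\bar z_{(i-2)^+h}\mid\vartheta_1,\dots,\vartheta_F\big].
$$

By Jensen's inequality, for every round $n$ of block $i$,

$$
\mathbb E\,d(x_i,\mathcal C_\epsilon(\vartheta_i))\le\mathbb E\,d(\bar z_{(i-2)^+h},\mathcal C_\epsilon(\vartheta_i))\le\mathbb Ed_n+2\mu h+\rho h .
$$

Average over $n\le H$ and use (17). ■

Identify each regime with its correct table. Let $\Gamma_j$ be the true cost of the leader's rule for stage $j$, and write $\Gamma_j=F_j^{-1}\sum_i\Gamma_{j,i}$ according to the terms of (3). These quantities are random through the first $B_j$ blocks. If some regime has no correct table in those blocks, set them all equal to 1.

*Lemma A.2:* $\mathbb E\Gamma_j\le J_\mu+C(2^{-j}+\mu^{1/3}\ell)$.

*Proof:* Write $B=B_j$ and $F=F_j$. Let $N_\theta$ and $N_{\theta\theta'}$ count the visits and transitions of $(\vartheta_i)$ over $i<B$. Let $M$ count the incorrect tables among the first $B$. Put

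$$
\Delta_0=\sum_\theta\Big|\frac{N_\theta}{B-1}-\pi_\theta\Big|,\qquad
\Delta_1=\frac1B\Big(1+M+\sum_{\theta\ne\theta'}\big|N_{\theta\theta'}-N_\theta\Pi(\theta,\theta')\big|\Big).
$$

Part 3) of Lemma 4.1 gives $\operatorname{Var}N_\theta\le CB\beta$. For $\theta\ne\theta'$, the variable $N_{\theta\theta'}-N_\theta\Pi(\theta,\theta')$ is a sum of martingale differences with total variance at most $B\mu h\le2\cdot16^j$. Together with Lemma 4.2, this yields

$$
\mathbb E\Delta_0\le C4^{-j},\qquad\mathbb E\Delta_1\le C\big(\mu\ell+4^{-j}/\beta\big). \tag{18}
$$

Suppose $\Delta_0+\Delta_1$ is below a sufficiently small constant. Then each regime $\theta$ has at least $\pi_\theta B/2$ correct tables. The visit and transition counts of the tables differ from those of the regimes by at most $CM$ in total. Hence the fitted initial law is within $C(\Delta_0+\Delta_1)$ of $\pi$. Likewise, the fitted row of each correct table is within $C\Delta_1$ of the corresponding row of $\Pi$. Coupling the two chains until they first differ shows that their laws over $F$ blocks are within $C(\Delta_0+F\Delta_1)$ in total variation.

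For a correct table of regime $\theta$, the polytope in (3) lies between $\mathcal C_\epsilon(\theta)$ and $\mathcal C_{\epsilon+2\eta}(\theta)$. By (11), replacing it by $\mathcal C_\epsilon(\theta)$ changes distances by at most $C\eta$. The fitted and true costs of every rule thus differ by at most $C(\Delta_0+F\Delta_1+\eta)$. Since the chosen rule minimizes the fitted cost,

$$
\Gamma_j\le V_F+C(\Delta_0+F\Delta_1+\eta).
$$

This also holds when $\Delta_0+\Delta_1$ exceeds the small constant, because $\Gamma_j\le1$. Take expectations and use (18), Lemma A.1, and

$$
\frac\beta F\le2^{-j}+\mu^{1/3},\qquad\frac F\beta\,4^{-j}\le2^{-j},\qquad F\mu\le4\mu^{1/3}. \tag{19}
$$

This proves the lemma. ■

*Proof of (10):* Fix $n$, put $b=b(n)$, and let $j_0$ be the largest $j$ with $B_j<b$. We may assume that $j_0$ exists and is at least 2. Otherwise $\mu n\le512$, and (10) is trivial. Since $B_{j_0+1}\ge b\ge n/h$,

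$$
2^{-j_0}\le C(\mu n)^{-1/4}. \tag{20}
$$

Block $b$ lies in stage $j_0$ if $\tau_{j_0}\le b$, and in stage $j_0-1$ otherwise. Steps 1 and 2 do not use the targets. The leader's offsets are therefore independent of the chain, the tables, and their correctness.

Condition on the offsets. Let $j$ be the stage of block $b$, and let $i$ be its position in its frame. Suppose $\tau_j>B_j+F_j$. We use four estimates.

- Given the first $B_j$ blocks, the regime at the start of the frame has law within $Ce^{-c\mu hF_j}\le C\beta/F_j$ of $\pi$.
- All tables of the frame are correct, except with probability at most $CF_j\mu\ell$.
- The point $Z_{(b-1)h}$ is within $\alpha^{i-1}$ of the frame's state $x_i$ in (3), because both follow the same recursion.
- Passing from $(Z_{(b-1)h},\vartheta_b)$ to $(Z_n,\theta_n)$ increases the expected distance by at most $2\mu h$.

Together with (19), they give

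$$
\mathbb E\big[d(Z_n,\mathcal C_\epsilon(\theta_n))\mid\text{offsets}\big]\le\mathbb E\Gamma_{j,i}+\alpha^{i-1}+C(2^{-j}+\mu^{1/3}\ell). \tag{21}
$$

It remains to average over the offsets. For each $j\in\{j_0-1,j_0\}$, given that $b$ lies in stage $j$, the offset $\tau_j$ is uniform on an interval of integers starting at $B_j+1$. Discard at most $2F_j$ initial values of this interval, so that the remaining values exceed $B_j+F_j$ and their number is a multiple of $F_j$, possibly zero. The discarded values have unconditional probability at most $2F_j/B_j\le2\cdot8^{-j}$. On the remaining values, $i$ is uniform on $\{1,\dots,F_j\}$.

The average of $\mathbb E\Gamma_{j,i}$ over $i$ is $\mathbb E\Gamma_j$. The average of $\alpha^{i-1}$ is at most $1/(F_j(1-\alpha))\le C\beta/F_j$. Hence (19)–(21) and Lemma A.2 yield

$$
\mathbb E\,d(Z_n,\mathcal C_\epsilon(\theta_n))\le J_\mu+C\big((\mu n)^{-1/4}+\mu^{1/3}\ell\big).
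$$

By Lemma 4.3, replacing $Z_n$ with $\bar z_n$ adds at most $C\ell\mu^{2/3}$. This proves (10). ■
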